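# Random Shocks Make the Equilibria of Smooth Local Aggregative Games Few and Nearly Pure

Claude

*Autonomous unpublished manuscript*

Local aggregative games can have exponentially many equilibria, and yet need not have an accurate pure one. We study what happens when payoffs receive independent, publicly observed shocks with a fixed smooth positive density. The $n$ players have a fixed number of actions, each payoff is a smooth function of a weighted aggregate, and no weight exceeds $1/d$. The digraph is arbitrary and the interactions need not be weak. We prove that the expected number of Nash equilibria is at most $d^{O(n/d)}$ and that, with high probability, only $\tilde O(n/d)$ players randomize in any of them. Consequently, a pure $\epsilon$-Nash equilibrium exists with $\epsilon=\tilde O(\sqrt n/d^{3/2})$. For sufficiently strong interactions, the counting bound is tight up to the constant in its exponent. So is the bound on $\epsilon$, up to logarithms, when $\sqrt n\le d\le n/\ln^7 n$. For $d=\Omega(n)$, all pure equilibria can be listed in polynomial time with high probability. We also bound the error of pseudo-likelihood learning under arbitrary equilibrium selection.

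## 1 Introduction

Network games explain observed behavior, such as votes, as an equilibrium among players who respond to their neighbors. Such explanations work best when nearly pure equilibria exist, are not too numerous, and can be found. All three properties fail in the worst case. Even with two actions and linear payoffs, deciding whether a pure equilibrium exists is NP-hard [4], and finding a mixed one is PPAD-hard [5].

Garg and Jaakkola [1] introduced local aggregative games to model asymmetric interactions that admit no potential function. If each neighbor has weight at most $1/d$, then sampling from a mixed equilibrium gives a pure profile with regret $O(\sqrt{\ln n/d})$ [2; 3]. Theorem 1 of [1] asserts the far stronger bound $O(\sqrt{\ln n}/d)$ for convex payoffs. As we explain in Section 3, that bound fails in the worst case. We ask when it holds for typical payoffs.

We follow the random utility model, in which each player has an idiosyncratic taste for each action. If tastes are private, they purify equilibria by Harsanyi's argument [6]. Here they are public, so an equilibrium can adapt to all of them at once. This setting has been analyzed for exchangeable players [7], and for sparse networks with weak interactions [8]. Smoothed analysis gives efficient algorithms for some network coordination games [9], which have a potential, while general bimatrix games remain hard [10].

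Our results need no exchangeability, weak interaction, or potential. They rest on one inequality: the product of the players' conditional choice probabilities is almost a probability distribution, however many cycles the digraph has. From it we deduce that equilibria are few and that all of them are nearly pure. On dense networks, where $d=\Omega(n)$, the rate asserted in [1] holds with high probability.

Density matters. Let $d=n^\alpha$ with $0<\alpha<1$, and allow sufficiently strong interactions. We show that the best regret that can be guaranteed with high probability is
$$n^{-\alpha/2+o(1)}\quad\text{if }\alpha\le\tfrac12,\qquad\qquad n^{-(3\alpha-1)/2+o(1)}\quad\text{if }\alpha\ge\tfrac12 .$$
Thus shocks improve the exponent of the sampling bound precisely when $\alpha>1/2$. The same inequality also yields an enumeration algorithm and a learning guarantee.

## 2 Setting

Each player $i\in[n]$ chooses an action $a_i\in[m]$. Fix an integer $16\le d\le n$, and write $k\triangleq n/d$. The aggregate of player $i$ is
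$$h_i(a)=\sum_{j\ne i}w_{ij}\,\psi_{ij}(a_j),\qquad 0\le w_{ij}\le\frac1d,\qquad\sum_jw_{ij}\le1,\qquad\|\psi_{ij}(\cdot)\|\le1, \tag{1}$$
where $w_{ii}=0$ and the features $\psi_{ij}$ lie in a Euclidean space of any dimension. This covers neighborhood averages on any digraph of minimum in-degree $d$, signed influences, and suitably scaled polymatrix games.

The payoff of player $i$ is
$$u_i(a_i,h_i(a))+\xi_{i,a_i}.$$
Each $u_i(\alpha,\cdot)$ is $C^2$, and its absolute value, gradient norm, and Hessian operator norm are at most $L$. Aggregates lie in the unit ball, so a linear payoff qualifies after a smooth cutoff outside that ball.

The shocks $\xi_{i,\alpha}$ are independent and are observed by all players. They share a positive $C^1$ density $f$, with $f$ and $f'$ bounded. Gaussian and Gumbel (logit) shocks of any fixed scale qualify. These assumptions apply to every theorem below. The letters $C,c$ denote positive constants that depend only on $m,L,f$ and may change from line to line.

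A pure profile is an $\epsilon$*-PSNE* if no player can gain more than $\epsilon$ by deviating. The *gap* of a player against a pure or mixed profile $x$ is the difference between her two largest expected payoffs, shocks included. Let $N_\delta(x)$ count the players with gap at most $\delta$.

Section 3 contains the structural results. Sections 4 and 5 treat computation and learning. Complete proofs appear in the Supplementary (Section 6).

## 3 Theoretical foundations

We first adapt an example from [3] to show that shocks are needed. Take a random bipartite graph with $N=n/2$ players per side and edge probability $1/2$. Let the actions be $\pm1$, and let $h_i=\frac1n\sum_{j\sim i}a_j$. Pay $a_ih_i$ on the left and $-a_ih_i$ on the right, without shocks. The payoffs sum to zero, so every $\epsilon$-PSNE satisfies $n\epsilon\ge\sum_i|h_i|$.

For a fixed left profile, the right aggregates are independent, shifted and scaled binomials. Each has magnitude below $c/\sqrt n$ with probability at most $1/100$. Hence, except with probability $4^N10^{-N}$, every left profile makes at least half of them larger. This forces $\epsilon=\Omega(n^{-1/2})$, although the payoffs are linear and one player changes another's payoff by at most $2/n$. The argument in [1] uses Talagrand's inequality with a Hamming Lipschitz constant where a Euclidean one is required.

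Our positive results begin with the following inequality.

**Lemma 1.** Let the aggregates satisfy (1), and let $p_i(\cdot\mid h)$ be positive probability vectors on $[m]$. Suppose each $\ln p_i(\alpha\mid\cdot)$ is $C^2$, with gradient and Hessian norms at most $\Lambda$. Then
$$\sum_{a\in[m]^n}\ \prod_{i=1}^np_i(a_i\mid h_i(a))\le\exp\!\big(\Lambda k(1+\tfrac12\ln d)\big).$$

*Proof.* (Sketch.) Reveal the players in random order, and replace each aggregate by an unbiased estimate based on earlier players. The resulting product sums to one. Unbiasedness cancels the first-order loss. $\square$

Random orderings are used similarly in Radhakrishnan's proof of Brégman's theorem [13]. Related bounds arise in mean-field approximation [14].

**Theorem 2.** The expected number of Nash equilibria, pure or mixed, is at most $d^{Ck}$. With probability at least $1-1/n$, there are at most $d^{Ck}$ equilibria, and every equilibrium $x$ satisfies:

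(a) at most $Ck\ln d/\ln\ln d$ players randomize;

(b) $N_\delta(x)\le C(\delta n+k\ln d)$ for all $\delta\ge0$.

*Proof.* (Sketch.) We count solutions of the indifference equations by a Kac–Rice argument, as McLennan [15] did for fully random games. Lemma 1 controls the pure players. A bound on sums of principal minors controls the others. $\square$

**Theorem 3.** With probability at least $1-1/n$, the support of every Nash equilibrium contains an $\epsilon$-PSNE with
$$\epsilon=\frac{C\sqrt{k\,\ln(2k)\,\ln d}}{d}.$$
In particular, $\epsilon=O(\sqrt{\ln n}/n)$ when $d=\Omega(n)$.

*Proof.* (Sketch.) Sample from the equilibrium. Few players contribute variance, and few are close enough to indifference to be affected. $\square$

The shocks may also shrink with $n$. For Gumbel shocks of scale $\sigma\le1$, Theorem 3 holds with $k/\sigma^2$ in place of $k$, and with $C$ depending only on $m,L$. On dense networks, this beats $n^{-1/2}$ once $\sigma\gg(\ln n)/\sqrt n$.

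We next show that the dependence on $n/d$ is unavoidable.

**Theorem 4.** For every density $f$ as above, there are $L,c>0$ such that the following hold for all sufficiently large $d$. Both games have two actions and scalar aggregates, with signed influences in (b).

(a) If $n>d$, some game has at least $d^{ck}$ pure equilibria in expectation.

(b) If $n\ge d\ln^7d$, some game has, with probability $1-o(1)$ as $d\to\infty$, no $\epsilon$-PSNE for
$$\epsilon=\frac c{\ln d}\,\min\Big\{\frac1{\sqrt d},\ \frac{\sqrt n}{d^{3/2}}\Big\}.$$

*Proof.* (Sketch.) For (a), use disjoint cliques whose mean response is the identity on an interval. For (b), chains of populations act as amplifiers that overpower the shocks. They force a vector of integer counts close to a target that is far from the lattice. $\square$

## 4 Computing the equilibria

We count arithmetic operations on reals and feature vectors, and payoff evaluations, at unit cost.

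**Theorem 5.** A randomized algorithm runs in time $d^{Ck^5}$ and, with probability at least $1-2/n$ over the shocks and its own choices, outputs a list containing the support of every Nash equilibrium. Within the same bounds, it lists all pure equilibria. If the payoffs are affine in the aggregates on the unit ball, it lists all mixed equilibria as well.

*Proof.* (Sketch.) A profile near an equilibrium determines the actions of all but a few players. Guessing the actions of $O(k^5)$ random undetermined players halves the distance. $\square$

The running time is polynomial when $d=\Omega(n)$, with an exponent that depends on $k,m,L,f$. Without shocks, this class contains rescaled copies of the hard instances in [4; 5]. The algorithm borrows exhaustive sampling and refinement from work on dense constraint satisfaction [16; 17]. Theorem 2(b) lets the refinement continue to an exact solution.

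## 5 Learning from equilibria

Games are commonly learned by enforcing each player's local consistency with the data [1; 11; 12]. However, a player's aggregate depends on her own shock through the equilibrium, and the rule that selects the equilibrium is unknown. Lemma 1 bounds the combined effect.

Let $\Theta$ be a finite class of models containing the true model $*$. Each model specifies weights, features, and payoffs as in Section 2 for rounds $t\in[M]$, with common $n,d,m,L,f$. Different models may use different digraphs. Shocks are independent across rounds.

Let $p^\theta_{it}(\cdot\mid a)$ be the distribution of player $i$'s best response to a fixed profile $a$, under model $\theta$ in round $t$. Given observations $a^1,\dots,a^M$, let $\hat\theta$ maximize the pseudo-likelihood $\prod_{i,t}p^\theta_{it}(a_i^t\mid a^t)$ [18]. Write $H^2(p,q)=1-\sum_\alpha\sqrt{p(\alpha)q(\alpha)}$.

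**Theorem 6.** Fix $\epsilon\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for every choice of $\epsilon$-PSNEs $a^1,\dots,a^M$ of the true games,
$$\frac1{nM}\sum_{i,t}H^2\big(p^{\hat\theta}_{it}(\cdot\mid a^t),\,p^*_{it}(\cdot\mid a^t)\big)\le C\Big(\epsilon+\frac{\ln d}d\Big)+\frac{\ln(|\Theta|/\delta)}{nM}.$$

*Proof.* (Sketch.) Use the standard Hellinger argument for maximum likelihood [19], with Lemma 1 in place of exact normalization. $\square$

The guarantee concerns choice probabilities at the observed profiles. It does not assert that individual edges are recovered.

## Conclusion

Under random utility shocks, the ratio $n/d$ controls the multiplicity, purity, and computational cost of equilibria in smooth local aggregative games. Two questions remain. Lemma 1 uses second derivatives, so it does not cover payoffs that are merely Lipschitz. Also, the exponent $k^5$ in Theorem 5 exceeds the exponent $k$ in the number of equilibria.

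## 6 Supplementary

### 6.1 Counting equilibria

**Proof of Lemma 1.** Draw independent uniform times $t_i\in[0,1]$. Set $\hat h_i(a)=0$ if $t_i<1/d$, and otherwise set
$$\hat h_i(a)=\frac1{t_i}\sum_{j:\,t_j<t_i}w_{ij}\psi_{ij}(a_j).$$
Let $Q_t(a)=\prod_ip_i(a_i\mid\hat h_i(a))$. Each factor conditions only on earlier players, so $\sum_aQ_t(a)=1$.

Fix $a$. Given $t_i=t\ge1/d$, the estimate $\hat h_i$ has mean $h_i$, and
$$\mathbb E\|\hat h_i-h_i\|^2\le\frac{1-t}t\sum_jw_{ij}^2\le\frac1{dt}.$$
By Taylor's theorem, replacing $h_i$ with $\hat h_i$ lowers $\ln p_i$ by at most $\Lambda/(2dt)$ in expectation. If $t_i<1/d$, it lowers $\ln p_i$ by at most $\Lambda$. Integrating over $t_i$, summing over $i$, and applying Jensen's inequality gives
$$\mathbb E\,Q_t(a)\ge e^{\mathbb E\ln Q_t(a)}\ge e^{-\Lambda k(1+\frac12\ln d)}\prod_ip_i(a_i\mid h_i(a)).$$
Sum over $a$. $\square$

**Lemma 7.** Let $(w_{ij})$ be an $N\times N$ matrix with entries in $[0,1/d]$. Suppose $N/d\le\kappa$ and $\sum_{i,j}w_{ij}^2\le\kappa$. Let $D(S)$ be the largest value of $|\det J|$ over $S\times S$ matrices with $|J_{ij}|\le w_{ij}$. Then, for $s\ge1$,
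$$\sum_{|S|=s}D(S)\le e^{\kappa/2}\,(4e^2\kappa/s)^{s/2}.$$

*Proof.* Put $\pi_j=1/d+\sum_iw_{ij}^2$ and $K_{ij}=w_{ij}^2/\pi_j$. Then $\sum_j\pi_j\le2\kappa$. The entries of $K$ are at most $1/d$, and its column sums are at most one. Scaling the columns and applying Hadamard's inequality to the rows gives
$$D(S)^2\le\prod_{j\in S}\pi_j\cdot\prod_{i\in S}\sum_{j\in S}K_{ij}.$$
By Cauchy–Schwarz,
$$\Big(\sum_{|S|=s}D(S)\Big)^2\le\frac{(2\kappa)^s}{s!}\,T_s,\qquad T_s\triangleq\sum_{|S|=s}\ \sum_{g:S\to S}\ \prod_{i\in S}K_{i,g(i)}.$$

Each connected component of a map $g$ consists of a tree directed toward a root, plus one arc leaving the root. On $t$ labels there are $t^{t-1}$ rooted trees and $t$ choices for the extra arc. Fix one such structure and sum over its embeddings in $[N]$. The extra arc has weight at most $1/d$. Summing out the leaves one at a time costs at most one per leaf, and the root has $N$ positions.

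Every component of size $t$ arises at least $t!$ times. These components therefore have total weight at most $(t^t/t!)N/d\le e^t\kappa$. Taking $z=1/(2e)$, we obtain
$$T_sz^s\le\exp\Big(\kappa\sum_{t\ge1}(ez)^t\Big)=e^\kappa .$$
The claim follows from $s!\ge(s/e)^s$. $\square$

**Proof of Theorem 2.** Let $F$ be the distribution function of a shock. Given unperturbed payoffs $v\in\mathbb R^m$, action $\alpha$ is optimal with probability
$$P_\alpha(v)=\int f(z)\prod_{\beta\ne\alpha}F(z+v_\alpha-v_\beta)\,dz.$$
This function is positive and $C^2$, with bounded first and second derivatives. On $[-L,L]^m$ it is bounded away from zero. Hence, on that cube, $\ln P_\alpha$ has bounded first and second derivatives, and
$$|P_\alpha(v\pm\delta e_\alpha)-P_\alpha(v)|\le C\delta\,P_\alpha(v)\qquad\text{for all }\delta\ge0. \tag{2}$$

Encode a support by $(a,S)$. Here $a_i$ is the smallest action used by player $i$, and $S$ consists of all the other used pairs $(i,\alpha)$. Let $I$ be the set of players appearing in $S$, and let $s=|S|\ge|I|$. Profiles with this support are parameterized by the probabilities $x$ of the pairs in $S$, which range over an open subset of $(0,1)^S$.

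Let $v_i(x)$ be player $i$'s vector of expected unperturbed payoffs. An equilibrium satisfies $\Psi(x)=\zeta$, where
$$\Psi_{i,\alpha}(x)=v_{i,a_i}(x)-v_{i,\alpha}(x),\qquad\zeta_{i,\alpha}=\xi_{i,\alpha}-\xi_{i,a_i}\qquad((i,\alpha)\in S).$$
The map $\Psi$ is polynomial, and $|\partial\Psi_{i,\alpha}/\partial x_{j,\beta}|\le4Lw_{ij}$. The vector $\zeta$ has density at most $\|f\|_\infty^s$ and is independent of the shocks of players outside $I$.

For measurable $\phi\ge0$, the area formula [20] states that
$$\int\sum_{x\in\Psi^{-1}(\zeta)}\phi(x)\,d\zeta=\int\phi(x)\,|\det\nabla\Psi(x)|\,dx.$$
Take $\phi$ to be the product, over $i\notin I$, of $\mathbf 1\{a_i\text{ is optimal}\}\cdot2^{\mathbf 1\{\text{gap of }i\le\delta\}}$. For fixed $x$ these factors are independent. By (2), each has mean at most $(1+C\delta)P_{a_i}(v_i(x))$. Therefore
$$\mathbb E\sum_{\text{equilibria with support }(a,S)}2^{N_\delta(x)}\le C^sD(S)\,e^{C\delta n}\int\prod_{i\notin I}P_{a_i}(v_i(x))\,dx .$$
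Here $D(S)$ refers to the matrix on $[n]\times[m]$ with entries $w_{ij}$. For $S=\emptyset$, the same bound holds directly, with $D(S)=1$ and no integral.

Fix $S$, $a_I$, and $x$. For $i\notin I$, the vector $v_i(x)$ is a function of the partial aggregate $\sum_{j\notin I}w_{ij}\psi_{ij}(a_j)$. It is an average of translates of $u_i$, so it obeys the same bounds. By Lemma 1, summing the integrand over the actions outside $I$ gives at most $d^{Ck}$.

There are at most $m^s$ choices of $a_I$. Lemma 7, with $\kappa=m^2k$, now gives
$$\mathbb E\sum_{\text{equilibria with }|S|=s}2^{N_\delta(x)}\le d^{Ck}\,e^{C\delta n}\,(Ck/s)^{s/2}, \tag{3}$$
where the last factor is one for $s=0$. Since $(Ck/s)^{s/2}\le2^{-s}e^{Ck}$, summing over $s$ proves the expectation bound.

We apply Markov's inequality three times, with a sufficiently large constant $C'$.

- The number of equilibria exceeds $d^{C'k}$ with probability at most $d^{-k}/3$.
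- If $s\ge C'k\ln d/\ln\ln d$, then $(Ck/s)^{s/2}\le(\ln d)^{-s/4}$. Summing (3) over these $s$ shows that (a) fails with probability at most $d^{-k}/3$.
- For each integer $j\ge1$, some equilibrium has $N_{j/n}>C'(j+k\ln d)$ with probability at most $2^{-j}d^{-k}/3$. A union bound and monotonicity in $\delta$ give (b).

Finally, $d^k\ge n$, because $(\ln y)/y$ decreases for $y\ge e$. $\square$

### 6.2 Existence of accurate pure equilibria

**Proof of Theorem 3.** Work on the event of Theorem 2. Take an equilibrium with $s$ randomizing players, and sample a pure profile from it. We may assume $s\ge1$.

The payoff of each action differs from its mean by at most $2Ls/d$. Hence every player with equilibrium gap above $4Ls/d$ still best responds. By Theorem 2, the remaining players number $N\le Ck^2\ln d$.

By the bounded differences inequality [21], a given payoff deviates from its mean by more than $\lambda$ with probability at most $2\exp(-\lambda^2d^2/(2L^2s))$. Take $\lambda=(L/d)\sqrt{2s\ln(4mN)}$. With probability at least $1/2$, none of the $mN$ relevant payoffs deviates this much, and the profile is a $2\lambda$-PSNE. Finally,
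$$s\ln(4mN)\le\frac{Ck\ln d}{\ln\ln d}\big(\ln(2k)+\ln\ln d\big)\le Ck\ln(2k)\ln d.\qquad\square$$

For Gumbel shocks of scale $\sigma\le1$, we have $P_\alpha(v)\propto e^{v_\alpha/\sigma}$. Thus $\Lambda=O(\sigma^{-2})$, $\|f\|_\infty\le1/\sigma$, and $P_\alpha(v-\delta e_\alpha)\ge(1-\delta/\sigma)P_\alpha(v)$. So (3) holds with $k/\sigma^2$ in place of $k$ and $\delta/\sigma$ in place of $\delta$. The same proof then gives the variant stated after Theorem 3.

### 6.3 Lower bounds

Let the actions be $\pm1$. Fix a smooth odd function $\rho$ with $0\le\rho'\le2$, such that $\rho(z)=2z$ for $|z|\le1/3$ and $\rho(z)=3/4$ for $z\ge1/2$. Let $F_0$ be the distribution function of $\xi_{i,-1}-\xi_{i,+1}$.

A player with *input* $z$ gets unperturbed payoff $F_0^{-1}((1+\rho(z))/2)$ from action $+1$, and zero from action $-1$. These payoffs satisfy our assumptions for some $L=L(f)$. The variable $U_i=2F_0(\xi_{i,-1}-\xi_{i,+1})-1$ is uniform on $(-1,1)$, and $+1$ is optimal exactly when $U_i\le\rho(z)$. In an $\epsilon$-PSNE,
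$$a_i=\operatorname{sgn}(\rho(z)-U_i)\quad\text{whenever}\quad|\rho(z)-U_i|>2\|f\|_\infty\epsilon. \tag{4}$$
Players not used in a construction are isolated.

**Proof of Theorem 4(a).** In a clique of $N=d+1$ players, let each input be half the mean action of the others. For $N/3\le j\le2N/3$, the expected number of pure equilibria with $j$ positive actions is
$$\binom Nj\Big(\frac{j-1}d\Big)^j\Big(\frac{N-j-1}d\Big)^{N-j}\ge\frac c{\sqrt d},$$
by Stirling's formula. One clique thus has at least $c\sqrt d$ pure equilibria in expectation. Take $\lfloor n/N\rfloor$ disjoint cliques, whose counts are independent. $\square$

**Proof of Theorem 4(b).** There is an absolute integer $K$ such that, for every $b$ and $R=Kb$, some $A\in\{\pm1\}^{R\times b}$ satisfies
$$\|A\|\le2\sqrt R,\qquad\#\{r:|(Ax)_r|\ge\|x\|/2\}\ge R/8\quad\text{for all }x\in\mathbb R^b. \tag{5}$$
Indeed, take independent random signs. The norm is at most $\sqrt R+O(\sqrt b)$ with probability $0.9$ [21, Ch. 4]. For fixed $x$, each row qualifies with probability at least $3/16$, by Paley–Zygmund. Complements of slabs have VC dimension $O(b)$, so the expected uniform deviation of these frequencies is $O(\sqrt{b/R})$ [21, Ch. 8]. A large $K$ gives (5).

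Set
$$\ell=\lceil\log_2d\rceil,\quad b=\Big\lfloor\min\Big\{\frac d{\ell^2},\frac n{(K+2)\ell d}\Big\}\Big\rfloor,\quad g=\Big\lfloor\frac db\Big\rfloor,\quad\eta=\sqrt{\frac\ell d},\quad\epsilon=\frac{c_0\sqrt b}d.$$
It suffices to exclude this $\epsilon$. We choose $c_0\le1$ at the end, and no implied constant depends on it. For large $d$ we have $b\ge\ell^5$, so $\ell^2/d\le\epsilon\le\eta$. Let $\ell'=\lceil\frac12\log_2b\rceil$ and $G=2^{\ell'}\in[\sqrt b,2\sqrt b]$. Note that $G\eta=O(\ell^{-1/2})$.

*The game.* A *population* is a set of $d$ players with a common input. Its *output* is their mean action. In a *chain* of populations, each output is the next input. Given a shift $\tau\in[0,2)^b$, the game has three parts.

- There are $b$ base groups of $g$ players each. Let $y_j$ be the sum of the actions in group $j$, and put $x=y-\tau$.
- For each $r\in[R]$, a reading chain of length $\ell'$ has input $z_r=(Ax)_r/d$ and output $q_r$.
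- For each $j\in[b]$, a control chain of length $\ell$ has input $t_j=(A^\top q)_j/R$ and output $o_j$. Base group $j$ has input $-o_j$.

At most $n$ players are used. The aggregates satisfy (1), with $\tau$ absorbed into the payoffs.

*A good event.* For a population or base group, let $\Phi(v)$ be the mean of $\operatorname{sgn}(v-U_i)$ over its members. With probability $1-o(1)$, the following statements hold for all $v,v'\in[-1,1]$.

1. Every population satisfies $|\Phi(v)-v|\le C\eta$ and $|\Phi(v)-\Phi(v')-(v-v')|\le|v-v'|/\ell+C\ell^2/d$.
2. Every base group satisfies $|\Phi(v)-v|\le1/8$.
3. At most $b$ base players have $U_i$ within $2\|f\|_\infty\epsilon$ of $\pm3/4$. Call these players *borderline*.

For the first statement, Bernstein's inequality and a union bound over a grid of mesh $1/d$ bound all increment errors by $C(\sqrt{|v-v'|\ell/d}+\ell/d)$. Then take $v'=-1$, or apply AM–GM. The second follows from Hoeffding's inequality on a constant-size grid, since $g\ge\ell^2$. The third follows from Markov's inequality, since the expected number is $O(\sqrt b)$.

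This event does not involve $\tau$. Fix shocks in it. By (4), a population with input $z$ in an $\epsilon$-PSNE has output
$$\Phi(\rho(z))+O(\epsilon)=\rho(z)+O(\eta). \tag{6}$$
Now compare two $\epsilon$-PSNEs, possibly for different shifts. If a population has inputs $z,z'$, its outputs differ by
$$\mu(z-z')+O(\epsilon),\qquad0\le\mu\le2(1+1/\ell), \tag{7}$$
where $\mu\ge2(1-1/\ell)$ if $|z|,|z'|\le1/3$.

Call group $j$ *saturated* if $|o_j|\ge1/2$. In that case $\rho(-o_j)=\mp3/4$, so $|x_j|\ge g/4$ and $x_j$ has the opposite sign to $o_j$.

By (6), once an input along a control chain exceeds $1/3$ in magnitude, all later outputs have the same sign and exceed $1/2$ in magnitude. Before that point, the excess of the magnitude over a fixed multiple of $\eta$ at least doubles at each step. Since $2^\ell\eta\to\infty$, there is a constant $C_1$ such that $|t_j|\ge C_1\eta$ implies saturation and $t_jx_j\le0$.

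*Step 1: few groups are saturated.* The last observation gives $\langle t,x\rangle\le C_1\eta\sqrt b\,\|x\|$.

On the other hand, (6) gives $q_r=\rho^{\circ\ell'}(z_r)+O(G\eta)$. The iterate $\rho^{\circ\ell'}(z)$ has the sign of $z$, and magnitude at least $\min\{G|z|,2/3\}$. By (5),
$$\langle t,x\rangle=\frac1R\langle q,Ax\rangle\ge\|x\|\big(c\min\{G\|x\|/d,1\}-CG\eta\big).$$
Since $G\eta\to0$, the two bounds imply $\|x\|\le C\eta d$. Hence at most $16\|x\|^2/g^2=O(b/\ell)$ groups are saturated, which is at most $b/2$. Also, by (5), only $O(R/\ell)$ rows have $|z_r|>1/(4G)$.

*Step 2: equilibria determine the shift.* The *pattern* of an $\epsilon$-PSNE records the set $J$ of saturated groups, the signs of their $o_j$, and the actions of the borderline players. There are at most $6^b$ patterns. By (4), the pattern determines $y_J$.

Take two $\epsilon$-PSNEs with the same pattern, for shifts with $\tau_J=\tau'_J$. Then $e=x-x'$ vanishes on $J$.

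For $j\notin J$, every input along control chain $j$ has magnitude at most $1/3$ in both profiles. Iterating (7) gives
$$1\ge|o_j-o_j'|\ge2^{\ell-2}\big(|t_j-t_j'|-C\epsilon\big).$$
Thus $|t_j-t_j'|\le C\epsilon$, and so $\langle t-t',e\rangle\le C\epsilon\sqrt b\,\|e\|$.

Iterating (7) along the reading chains gives
$$q_r-q_r'=\mu_r(Ae)_r/d+O(G\epsilon),\qquad\mu_r\ge0.$$
If $|z_r|,|z_r'|\le1/(4G)$, then (6) keeps all inputs of that chain within $[-1/3,1/3]$, so $\mu_r\ge G/4$. By Step 1, this covers all but $o(R)$ rows. Now (5) gives
$$\langle t-t',e\rangle=\frac1R\langle q-q',Ae\rangle\ge\frac{cG\|e\|^2}d-CG\epsilon\|e\|.$$
Combining the two bounds yields $\|e\|\le C\epsilon d=Cc_0\sqrt b$.

*Step 3: most shifts admit no equilibrium.* We have $y-y'\in2\mathbb Z^b$. Therefore, for a fixed pattern and fixed $\tau_J$, the admissible values of the other coordinates of $\tau$ lie in a ball of radius $Cc_0\sqrt b$ modulo $2$. The dimension is between $b/2$ and $b$, so for small $c_0$ this ball has normalized volume at most $(Cc_0)^{b/2}$.

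Integrate over $\tau_J$ and sum over patterns. The fraction of shifts admitting an $\epsilon$-PSNE is at most $6^b(Cc_0)^{b/2}$, which is at most $2^{-b}$ for small $c_0$. By Fubini's theorem, some fixed shift admits an $\epsilon$-PSNE with probability $o(1)$ over the shocks. $\square$

### 6.4 Enumeration

**Proof of Theorem 5.** Work on the event of Theorem 2. Fix an equilibrium $x$ with $s$ randomizing players, and a pure profile $a^*$ in its support. Choose $B=\lceil Ck^2\ln d\rceil\ge\max\{s,k,\ln d\}$ and a constant $C_2$, both independent of $x$, such that
$$N_{\delta+4Ls/d}(x)\le C_2\delta n+B\qquad\text{for all }\delta\ge0. \tag{8}$$

Suppose we hold a profile $a$ within Hamming distance $D\ge8B$ of $a^*$. Payoffs against $a$ and against $x$ differ by at most $4LD/d$. Let $U$ be the set of players whose gap against $a$ is at most $8LD/d$.

Outside $U$, the best response to $a$ is the unique best response to $x$. We therefore know the strategies of those players. Members of $U$ have gap at most $16LD/d$ against $x$, so $|U|\le CkD$.

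If $U$ is nonempty, sample $j_1,\dots,j_r$ independently and uniformly from it, and guess their actions in $a^*$. The guesses are all correct with probability at least $m^{-r}$. In that case we can compute
$$\hat h_i=\sum_{j\notin U}w_{ij}\psi_{ij}(a_j^*)+\frac{|U|}r\sum_{l=1}^rw_{ij_l}\psi_{ij_l}(a^*_{j_l}).$$
This estimates $h_i(a^*)$ with mean squared error at most $|U|^2/(rd^2)$. Form a new profile by using the known actions outside $U$, and best responses to $\hat h_i$ inside $U$.

Put $\delta=D/(8C_2n)$. A player in $U$ can disagree with $a^*$ only if she is counted in (8), or if her estimation error exceeds $\delta/(2L)$. There are at most $D/4$ players of the first kind. The expected number of the second kind is at most
$$\frac{4L^2|U|^3}{rd^2\delta^2}\le\frac{Ck^5D}r.$$
This is at most $D/8$ for a suitable $r=O(k^5)$. Hence, with probability at least $m^{-r}/2$, the new profile is within distance $D/2$ of $a^*$.

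Start from any profile with $D=n$, and halve $D$ while it exceeds $8B$. This takes at most $\log_2d$ rounds. Then compute $U$ with $D=8B$, and guess a support for each of its $O(k^3\ln d)$ members.

One run outputs the support of $x$ with probability at least $d^{-Ck^5}$. There are at most $d^{Ck}$ equilibria, so $d^{C'k^5}$ independent runs find every support with probability at least $1-1/n$. Factors polynomial in $n$ are absorbed because $n\le d^k$.

Pure candidates can be checked directly. For affine payoffs, each map $\Psi$ from Section 6.1 is affine. Almost surely, no singular system $\Psi(x)=\zeta$ has a solution. It therefore suffices to solve the nonsingular systems on the list and check the equilibrium inequalities. $\square$

### 6.5 Learning

**Proof of Theorem 6.** Fix a model $\theta$ and a round, and omit the round index. Let
$$\beta_i(a)=\sum_\alpha\sqrt{p_i^\theta(\alpha\mid a)\,p_i^*(\alpha\mid a)}.$$
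By (2) and independence, a fixed profile $a$ is an $\epsilon$-PSNE with probability at most $e^{C\epsilon n}\prod_ip_i^*(a_i\mid a)$. Thus
$$\mathbb E\sum_{a\text{ an }\epsilon\text{-PSNE}}\ \prod_i\frac1{\beta_i(a)}\sqrt{\frac{p_i^\theta(a_i\mid a)}{p_i^*(a_i\mid a)}}\ \le\ e^{C\epsilon n}\sum_a\prod_i\frac{\sqrt{p_i^\theta(a_i\mid a)\,p_i^*(a_i\mid a)}}{\beta_i(a)} .$$

The factors on the right are choice probabilities that depend on the joint aggregate $\frac12(h_i^\theta,h_i^*)$. This aggregate satisfies (1) with weights $(w_{ij}^\theta+w_{ij}^*)/2$. The logarithms of the factors have bounded first and second derivatives. By Lemma 1, the right side is at most $e^{C\epsilon n}d^{Ck}$.

Multiply over the independent rounds, apply Markov's inequality, and take a union bound over $\Theta$. With probability at least $1-\delta$, every model and every tuple of $\epsilon$-PSNEs satisfy
$$\frac12\sum_{i,t}\ln\frac{p_{it}^\theta(a_i^t\mid a^t)}{p_{it}^*(a_i^t\mid a^t)}-\sum_{i,t}\ln\beta_{it}(a^t)\le CM(\epsilon n+k\ln d)+\ln\frac{|\Theta|}\delta .$$
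For $\theta=\hat\theta$, the first sum is nonnegative. Since $-\ln\beta\ge1-\beta=H^2$, dividing by $nM$ completes the proof. $\square$
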